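# The Price of Assuming Sufficiency in Domain Adaptation With Privileged Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Domain adaptation by learning using privileged information (DALUPI) identifies the optimal target predictor under an assumption that cannot be checked without target labels: the privileged variable must be sufficient for the label. We ask what it costs to make this assumption when it is false. For the squared loss, the worst-case risk of the DALUPI predictor over all violations is at most 4/3 times the smallest worst-case risk of any predictor, and 4/3 is attained. The exact factor is 2 for the logarithmic and zero–one losses, and it diverges as misclassification costs become unequal. For binary labels, we determine the factor up to universal constants for every proper loss. We then show that, with two labels, a different forecast is exactly minimax for all proper losses at once and can be learned from the same data. With three labels, no forecast achieves this within any constant factor.

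## 1 Introduction

A classifier built at one hospital is often used at another, where the images look different and no diagnoses have been recorded. Breitholtz, Matsson and Johansson (2023) showed that auxiliary annotations can bridge such a gap. In their setting, called DALUPI, training images $X$ at both sites carry *privileged information* $W$, such as a list of visible findings. Only the source site supplies labels $Y$. The optimal target predictor is obtained by chaining the target law of $W$ given $X$ with the source law of $Y$ given $W$.

This argument requires $W$ to be *sufficient*: the image must say nothing more about the diagnosis once the findings are known. A short list of findings rarely has this property, and the target data cannot reveal whether it does. Existing analyses bound the resulting error in terms of the unknown size of the violation (Breitholtz et al., 2023; Yamane et al., 2021; Mehta and Harchaoui, 2025). They do not settle whether another predictor would be safer on the problem at hand.

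We therefore ask: *If sufficiency may fail arbitrarily, how much worse is the guarantee of the DALUPI predictor than the best guarantee the same data can support?* We call the ratio the *price of sufficiency*. Our contributions are as follows.

- We show that the worst-case risk over all violations matters even when sufficiency is true. For continuous $W$, no distribution-free risk bound can improve on it (Section 2.1).
- We compute the price exactly for the standard losses (Table 1), and up to universal constants for every binary proper loss (Sections 2.2–2.3).
- We show that the price can be avoided without knowing the loss when there are two labels, and that no constant factor is possible when there are three (Section 3).

**Table 1:** The price of sufficiency. All entries are exact.

| Loss | Number of labels | Price |
|---|---|---|
| Squared (Brier) | any | $4/3$ |
| Logarithmic | any | $2$ |
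| Zero–one | any | $2$ |
| Misclassification with costs $c$ and $1-c$ | two | $1+\frac{1}{2\sqrt{c(1-c)}}$ |
| Exponential | two | $\infty$ |

## 2 Privileged Information Without Sufficiency

Let $\mathcal X$ and $\mathcal W$ be standard Borel spaces, and let $\mathcal Y$ be a finite set of at least two labels. The learner receives $m$ independent triples $(x_i,w_i,y_i)$ from a source domain $\mathcal S$ and $n$ independent pairs $(\tilde x_i,\tilde w_i)$ from a target domain $\mathcal T$. DALUPI rests on two assumptions, of which we keep only the first.

**Assumption 1 (Covariate shift and overlap in $W$).** $\mathcal T(W)$ has a density $\rho$ with respect to $\mathcal S(W)$, and $\mathcal T(y\mid w)=\mathcal S(y\mid w)=:g_y(w)$.

**Assumption 2 (Sufficiency).** $Y\perp X\mid W$ in both domains.

We call the pair $(\mathcal T(X,W),g)$ an *instance*. Let $\mathcal Q$ be the set of laws $Q$ of $(X,W,Y)$ with $Q(X,W)=\mathcal T(X,W)$ and $Q(y\mid w)=g_y(w)$. Every $Q\in\mathcal Q$ is a possible target domain, and all of them generate the same training data. Exactly one of them, denoted $Q_0$, satisfies sufficiency. Expectations without a subscript are over $\mathcal T(X,W)$.

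A *forecast* $h$ maps inputs to distributions on $\mathcal Y$. For binary labels, we identify a distribution with its probability of the label 1. A loss $L(p,y)\in[0,\infty]$ is *proper* if
$$\Phi(p):=\sum_y p_yL(p,y)\le\sum_y p_yL(q,y)\qquad\text{for all }p,q,$$
where $0\cdot\infty=0$ and $\Phi$ is finite. The function $\Phi$ is concave. Any decision problem with finitely many actions and nonnegative costs gives a proper loss, by charging $p$ the cost of a best response to $p$.

The risk, worst-case risk and minimax risk are
$$R_Q(h)=\mathbb E_Q[L(h(X),Y)],\qquad \overline R(h)=\sup_{Q\in\mathcal Q}R_Q(h),\qquad V=\inf_h\overline R(h).$$
We write $R_0$ for $R_{Q_0}$. The DALUPI predictor is its minimizer,
$$h^*(x)=\mathbb E[g(W)\mid X=x].$$

The *price of sufficiency* $\kappa(L)$ is the least $\kappa\ge1$ such that $\overline R(h^*)\le\kappa V$ in every instance, or $\infty$ if there is none. For a strictly proper loss, $h^*$ is the only forecast that is optimal under sufficiency, so the price does not depend on a choice of algorithm.

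Let $\eta_Q(x)=Q(Y=\cdot\mid x)$, so that $h^*=\eta_{Q_0}$. Properness gives $R_Q(h)\ge\mathbb E\,\Phi(\eta_Q)$ and $R_0(h)\ge\mathbb E\,\Phi(g)$ for every $h$. Hence
$$\mathbb E\,\Phi(\eta_Q(X))\le V\qquad\text{and}\qquad \mathbb E\,\Phi(g(W))\le\mathbb E\,\Phi(h^*(X))\le V. \tag{1}$$

### 2.1 What a Risk Bound Can Certify

A practitioner who trusts sufficiency might regard $\overline R$ as too pessimistic. For continuous privileged information, however, that trust cannot be turned into a better finite-sample bound.

**Proposition 1.** *Let $L$ be bounded, and fix marginals $\mathcal T(W)\ll\mathcal S(W)$ without atoms. Suppose a procedure maps the training data to a forecast $\hat h$ and a number $\hat U$ such that*
$$\Pr\big(R_{\mathcal T}(\hat h)\le\hat U\big)\ge1-\delta$$
*for all domains that have these marginals and satisfy Assumptions 1 and 2. Then the same holds without Assumption 2. In particular, if $\hat h=h$ is fixed, then $\hat U\ge\overline R(h)$ with probability at least $1-\delta$, even when sufficiency is true.*

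*Proof sketch.* Make $Y$ a random function of $W$, chosen independently on the cells of a fine partition. Sufficiency then holds, and a sample that never visits a cell twice cannot detect the change. See Appendix A.

### 2.2 The Price for the Squared Loss

For the squared loss, we regard labels and predictions as Euclidean vectors and $g(w)$ as the conditional mean of $Y$. One-hot labels give the Brier score.

We also cover the relaxation of sufficiency in the final appendix of Breitholtz et al. (2023), with a constant ratio bound:
$$\mathcal Q_\Delta=\{Q\in\mathcal Q: Q(y\mid x,w)\le\Delta\,g_y(w)\text{ for all }x,w,y\}.$$

**Proposition 2.** *Let $L$ be the squared loss, let $\mathcal H$ be a convex class of square-integrable predictors, and let $h_0$ minimize $R_0$ over $\mathcal H$. For all $Q\in\mathcal Q$ and $h\in\mathcal H$,*
$$R_Q(h_0)\le\tfrac23\big(R_Q(h)+R_0(h)\big)\le\tfrac43\,\overline R(h). \tag{2}$$
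*Moreover, $\kappa(L)=4/3$. If the labels are binary and $\mathcal Q$ is replaced by $\mathcal Q_\Delta$ with $1\le\Delta\le2$, the price is exactly*
$$1+\frac{(\Delta-1)^2}{2\Delta-1}.$$

*Proof sketch.* The slack in (2) is a square plus two nonnegative terms, one of which comes from the optimality of $h_0$. A three-point instance attains equality. See Appendices B and C.

The bound $R_Q\le\Delta R_0$ of Breitholtz et al. gives the factor $\Delta$. The true factor is of second order in $\Delta-1$ and stops growing at $\Delta=2$.

The extremal instance is small. Let $W$ be a fair bit. If $W=0$, let $X=Y=0$. If $W=1$, let $X$ and $Y$ each be a fair bit. Then $h^*(0)=1/6$ and $h^*(1)=1/2$. If $Y=1-X$ whenever $W=1$, the risk of $h^*$ is $1/4$. The constant forecast $1/4$ has risk $3/16$ under every $Q$.

### 2.3 The Price for Other Losses

For $0<c\le1/2$, define the cost-sensitive loss by $L_c(p,1)=(1-c)\mathbf 1[p\le c]$ and $L_c(p,0)=c\,\mathbf 1[p>c]$.

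**Proposition 3.** *For any number of labels, the logarithmic and zero–one losses have price 2. For binary labels,*
$$\kappa(L_c)=1+\frac1{2\sqrt{c(1-c)}}.$$

*Proof sketch.* For the logarithmic loss, the risk of $h^*$ is at most $H_Q(Y\mid X)+H(Y\mid W)$, and each entropy is at most $V$. The other cases reduce to $2\times2$ tables with fixed margins. See Appendix D.

In the X-ray example, if a missed diagnosis costs 100 times as much as a false alarm, the price is 6.05. The next result identifies the feature of a loss that is responsible. For a binary proper loss with $\Phi>0$ on $(0,1)$, let
$$\Lambda(L)=\sup_{0<s\le1/2}\ \max\left\{\frac{s\,L(s^2,1)}{\Phi(s)},\ \frac{s\,L(1-s^2,0)}{\Phi(1-s)}\right\}.$$

**Proposition 4.** *For every such loss,*
$$\tfrac12\Lambda(L)\le\kappa(L)\le2+5\Lambda(L).$$

*Proof sketch.* Sufficiency assigns probability $s^2$ to the intersection of two events of probability $s$ that may in fact coincide. This gives the lower bound. Conversely, the probability that $h^*$ gives a label is at least a product of two probabilities, whose losses are both controlled by (1). See Appendix E.

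Every bounded loss of this kind has a finite price, since $\Phi(s)$ and $\Phi(1-s)$ are at least $2s\Phi(1/2)$. The exponential loss of boosting has $L(p,1)=\sqrt{(1-p)/p}$ and $\Phi(p)=2\sqrt{p(1-p)}$. Its first ratio equals $\frac12\sqrt{1+1/s}$, so its price is infinite.

## 3 Classification Without Sufficiency

The price can always be avoided by minimizing $\overline R$ for one chosen loss. However, a diagnostic model usually reports a probability to users whose costs differ. We now ask whether one forecast can be minimax for all of them.

### 3.1 Two Labels

**Proposition 5.** *For binary labels, some $Q^\dagger\in\mathcal Q$ minimizes $\mathbb E[\eta_Q(X)^2]$. The forecast $h^\dagger=\eta_{Q^\dagger}$ satisfies*
$$\overline R(h^\dagger)=R_{Q^\dagger}(h^\dagger)=V$$
*simultaneously for every proper loss. For the squared loss, it also satisfies $R_0(h^\dagger)\le\frac43R_0(h^*)$.*

*Proof sketch.* Against any forecast, the worst law places the positive labels on the lowest forecasts within each value of $W$, whatever the loss. The first-order condition says that $Q^\dagger$ does this to $h^\dagger$. See Appendix F.

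For the squared loss, both possible mistakes therefore cost at most a third: assuming sufficiency when it fails, and guarding against its failure when it holds.

### 3.2 A Convex Algorithm and Its Risk

The forecast $h^\dagger$ can be learned jointly with a threshold function $t:\mathcal W\to[0,1]$, which is discarded after training. Given the density ratio $\rho$, we minimize
$$\hat J(h,t)=\frac1n\sum_{i=1}^n\Big[h(\tilde x_i)^2+2\big(t(\tilde w_i)-h(\tilde x_i)\big)_+\Big]+\frac1m\sum_{i=1}^m\rho(w_i)\,y_i\big(1-2t(w_i)\big).$$
This objective is convex in $(h,t)$. It uses no source images and does not require predicting $W$.

**Proposition 6.** *Let the labels be binary, let $L(p,y)=(p-y)^2$, and let Assumption 1 hold with $\rho\le C$. Let $\mathcal H$ and $\mathcal G$ be classes of $[0,1]$-valued functions on $\mathcal X$ and $\mathcal W$, with pseudo-dimensions at most $d'\ge1$ and $d\ge1$. With probability at least $1-\delta$, all $(h,t)\in\mathcal H\times\mathcal G$ satisfy*
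$$R_{\mathcal T}(h)\le\overline R(h)\le\hat J(h,t)+\varepsilon,\qquad \varepsilon=O\left(\sqrt{\frac{d+d'+\log\frac1\delta}{n}}+C\sqrt{\frac{d+\log\frac1\delta}{m}}\right).$$
*Suppose also that $h^\dagger\in\mathcal H$, and that $\mathcal G$ contains a function whose value at $w$ is a $g(w)$-quantile of $h^\dagger(X)$ given $W=w$. Then, on the same event, any minimizer $(\hat h,\hat t)$ of $\hat J$ satisfies*
$$\hat J(\hat h,\hat t)\le V+\varepsilon\qquad\text{and}\qquad\mathbb E\big[(\hat h(X)-h^\dagger(X))^2\big]\le2\varepsilon.$$

*Proof sketch.* Minimizing the population objective over $t$ gives $\overline R(h)$. The rest is uniform convergence. See Appendix G.

For continuous $W$, this bound is asymptotically optimal. By Propositions 1 and 5, every valid bound for any learned forecast is at least $V$ with probability at least $1-\delta$, even if the bound is allowed to assume sufficiency.

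### 3.3 Three Labels

Proposition 5 has no approximate extension to three labels.

**Proposition 7.** *For every integer $M\ge3$, there is an instance with $|\mathcal Y|=|\mathcal W|=3$ and $|\mathcal X|=M^2$, and a family of $M^2+1$ bounded proper losses, such that every forecast has $\overline R(h)\ge\frac M8V>0$ for some loss in the family.*

*Proof sketch.* A rare label may be concentrated on any single input. Each of the first $M^2$ losses is sensitive to one input and forces the forecast to allow for the rare label there. The last loss penalizes allowing for it everywhere. See Appendix H.

## 4 Related Work

Privileged information was introduced by Vapnik and Vashist (2009). The setting and the predictor $h^*$ are taken from Breitholtz et al. (2023).

The closest results concern the same predictor in other settings. Yamane et al. (2021) learn it by regressing $g(W)$ on $X$, which is our $h_0$ at the population level. When conditional mean independence fails by at most $\gamma$ in $L^2$, they bound its excess risk by $\gamma^2$ and prove a lower bound of $\gamma^2/2$ over a class of instances. Mehta and Harchaoui (2025) bound its error in zero-shot prediction by a measure of residual dependence. Our bounds need no limit on the violation, and they compare $h^*$ with the minimax risk of each instance.

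In statistical matching, sufficiency is called the conditional independence assumption, and bounds that avoid it are well developed (Cross and Manski, 2002; Ridder and Moffitt, 2007). The worst-case law in Appendix F is the classical countermonotone coupling. The objective $\hat J$ uses the quantile formula of Rockafellar and Uryasev (2000), in the spirit of the dual bounds of Ji, Lei and Spector (2023). Proposition 1 adapts the hardness arguments of Barber (2020) and Shah and Peters (2020).

The definition of $\kappa$ follows the price of correlations of Agrawal et al. (2012). Equation 2 extends the known bound $\|I-P_1P_2\|^2\le4/3$ for orthogonal projections, which corresponds to a constant competitor. Its use of a variational inequality resembles the price-of-anarchy proof of Correa, Schulz and Stier-Moses (2008).

Laws that are least favorable for many losses at once go back to Huber and Strassen (1973). On finite spaces, the first part of Proposition 5 can also be derived from their theory or from minimum-norm bases of polymatroids (Fujishige, 1980). De Oliveira, Ishii and Lin (2021) obtain a related result for binary states when each of several signals has a known joint law with the state. In our setting, the joint law of signal and state is the unknown. To our knowledge, Propositions 2–4 and 7 have no counterpart in this literature.

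## 5 Discussion

How safe it is to assume sufficiency depends on the loss. Under the squared loss, no method can improve the worst-case guarantee of DALUPI by more than a factor of 4/3. Under very unequal costs, the gap can be large. For binary labels, $h^\dagger$ closes it for all losses at once.

These guarantees are relative to $V$, which may be much larger than the risk attainable with target labels. They also retain covariate shift in $W$. They therefore do not cover the CelebA experiment of Breitholtz et al., where that assumption fails too. If $W=f(X)$, then $h^*=g\circ f$ has the same risk under every $Q$ and is exactly minimax by (1). The price thus arises from annotations that the input does not determine.

Two questions remain open: a multiclass analogue of Proposition 4, and the exact growth of the gap in Proposition 7 with $|\mathcal X|$.

## Appendix

### A Proof of Proposition 1

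Scale the loss to lie in $[0,1]$, and let $(\mathcal S,\mathcal T)$ satisfy Assumption 1. Partition $\mathcal W$ into finitely many cells, each of mass at most $\epsilon$ in both domains. Give each cell an independent uniform variable on $[0,1]$, and call this collection $Z$. Fix an order on the labels, and let $y_Z(w)$ be the quantile of the law $g(w)$ at the level assigned to the cell of $w$.

Define $\mathcal S_Z$ by drawing $W\sim\mathcal S(W)$, setting $Y=y_Z(W)$, and drawing $X\sim\mathcal S(X\mid W,Y)$. Define $\mathcal T_Z$ likewise. In both domains, $Y$ is the same function of $W$, so Assumptions 1 and 2 hold.

Draw $k$ extra target triples, hidden from the procedure, and let $\hat R$ be the average loss of $\hat h$ on them. For every $Z$ and $\gamma>0$, the hypothesis and Hoeffding's inequality give
$$\Pr(\hat R>\hat U+\gamma)\le\delta+e^{-2k\gamma^2} \tag{3}$$
under $(\mathcal S_Z,\mathcal T_Z)$.

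Now average over $Z$, and condition on all $m+n+k$ values of $W$. If they lie in distinct cells, the labels are independent with laws $g(W)$. The whole sample then has the same conditional law as under $(\mathcal S,\mathcal T)$. Two values share a cell with probability at most $(m+n+k)^2\epsilon$. Letting $\epsilon\to0$ shows that (3) holds under $(\mathcal S,\mathcal T)$.

A second use of Hoeffding's inequality gives
$$\Pr\big(R_{\mathcal T}(\hat h)>\hat U+2\gamma\big)\le\delta+2e^{-2k\gamma^2}.$$
Letting $k\to\infty$ and then $\gamma\to0$ proves the first claim.

Every $Q\in\mathcal Q$ generates the same training data, so $\Pr(R_Q(\hat h)\le\hat U)\ge1-\delta$ for each $Q$. For fixed $h$, take a sequence of laws along which $R_Q(h)$ increases to $\overline R(h)$. ∎

### B A Three-point Instance and a Product Inequality

**The instance.** All lower bounds on $\kappa$ use the following instance, which has two labels and parameters $s\in(0,1)$ and $r\ge0$. The points $(x,w)=(0,0),(0,1),(1,1)$ have masses proportional to $r,\ s,\ 1-s$. We set $g(0)=0$ and $g(1)=s$. Then
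$$h^*(0)=\frac{s^2}{r+s},\qquad h^*(1)=s.$$

Let $Q_1\in\mathcal Q$ have $Y=1$ exactly at the point $(0,1)$. A constant forecast $p$ has the same risk under every $Q\in\mathcal Q$. Therefore
$$(1+r)R_{Q_1}(h^*)=rL(h^*(0),0)+sL(h^*(0),1)+(1-s)L(s,0), \tag{4}$$
$$(1+r)V\le sL(p,1)+(1+r-s)L(p,0). \tag{5}$$

**The inequality.** In any instance, fix $Q\in\mathcal Q$. Write $\eta=\eta_Q$ and $\bar g_y(x)=\mathbb E_Q[g_y(W)\mid X=x,Y=y]$. Then
$$\eta_y(X)\,\bar g_y(X)=\mathbb E_Q\big[\mathbf 1[Y=y]\,g_y(W)\mid X\big]\le h^*_y(X). \tag{6}$$
Since $g_Y(W)>0$ almost surely, we have $\bar g_y>0$ almost surely on $\{\eta_y>0\}$.

### C Proof of Proposition 2

Work in $L^2(Q)$, and put
$$a=h_0(X)-g(W),\qquad b=h(X)-g(W),\qquad\zeta=\mathbb E_Q[Y\mid X,W]-g(W).$$
The quantity $\sigma^2=\|Y-g(W)\|^2$ does not depend on $Q$. We have
$$R_Q(h)=\|b\|^2-2\langle b,\zeta\rangle+\sigma^2,\qquad R_0(h)=\|b\|^2+\sigma^2,$$
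and likewise for $h_0$ with $a$ in place of $b$. Since $h_0$ minimizes $R_0$ over a convex class, $\langle a,b-a\rangle\ge0$.

Expanding both sides verifies that, for every $\tau\ge0$,
$$\begin{aligned}&(1+\tau)\big(R_Q(h)+\tau R_0(h)\big)-(1+2\tau)R_Q(h_0)\\&\quad=\big\|\zeta-(1+\tau)b+(1+2\tau)a\big\|^2+2(1+\tau)(1+2\tau)\langle a,b-a\rangle+\big(\tau^2\sigma^2-\|\zeta\|^2\big).\end{aligned}$$
Whenever $\|\zeta\|\le\tau\sigma$, it follows that
$$R_Q(h_0)\le\frac{1+\tau}{1+2\tau}\big(R_Q(h)+\tau R_0(h)\big).$$
Conditional expectation is a contraction, so $\tau=1$ is always allowed. This proves (2).

For binary labels and $Q\in\mathcal Q_\Delta$, take $\tau=\Delta-1$. Then $-\tau(1-g)\le\zeta\le\tau g$ and $\mathbb E[\zeta\mid W]=0$. Hence
$$0\le\mathbb E\big[(\tau g-\zeta)(\zeta+\tau(1-g))\big]=\tau^2\sigma^2-\|\zeta\|^2.$$
Since $Q_0\in\mathcal Q_\Delta$, the price is at most $(1+\tau)^2/(1+2\tau)$, which is the stated value.

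For the lower bounds, let $\tau\in[0,1]$ and use Appendix B with $s=1/2$ and $r=\tau$. The law $Q=(1-\tau)Q_0+\tau Q_1$ belongs to $\mathcal Q_{1+\tau}$. With $q=h^*(0)=1/(2+4\tau)$,
$$(1+\tau)R_Q(h^*)=\frac18+\frac{1+2\tau}{2}q^2+\frac{1+\tau}{4}(1-2q)=\frac{1+\tau}{4}.$$
The constant forecast $1/(2+2\tau)$ has risk $(1+2\tau)/(4(1+\tau)^2)$ under every law in $\mathcal Q$. The ratio of the two risks is $(1+\tau)^2/(1+2\tau)$, which is $4/3$ at $\tau=1$. ∎

### D Proof of Proposition 3

**Logarithmic loss.** By (6) and Jensen's inequality, on $\{\eta_y>0\}$ we have
$$-\log h^*_y(X)\le-\log\eta_y(X)+\mathbb E_Q[-\log g_y(W)\mid X,Y=y].$$
Averaging over $(X,Y)\sim Q$ and using (1) gives $R_Q(h^*)\le\mathbb E\,\Phi(\eta)+\mathbb E\,\Phi(g)\le2V$.

For the lower bound, take $r=1-s$ and $p=s$, so that $h^*(0)=s^2$. The right side of (4) is at least $2s\log(1/s)$. The right side of (5) is at most $s\log(1/s)+2s$. Let $s\to0$.

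**Cost-sensitive loss.** Let $A$ be a binary function of $X$. Condition on $W$, and write $\alpha=\Pr(A=1\mid W)$. The $2\times2$ table of $(A,Y)$ has the same margins under $Q$ and $Q_0$. In passing from $Q_0$ to $Q$, both off-diagonal entries therefore gain some amount $e$, and both diagonal entries lose $e$. The conditional risk increases by $ce+(1-c)e=e$.

Since the diagonal entries stay nonnegative,
$$e\le\min\{\alpha g,(1-\alpha)(1-g)\}\le\sqrt{\alpha(1-g)(1-\alpha)g}\le\frac{c\,\alpha(1-g)+(1-c)(1-\alpha)g}{2\sqrt{c(1-c)}}.$$
The last numerator is the conditional risk under $Q_0$. Taking $A=\mathbf 1[h^*>c]$ and using $R_0(h^*)\le V$ gives the upper bound.

For the lower bound, take $s>c$, $r=s^2/c-s$ and $p=1$, so that $h^*(0)=c$. The ratio of the right sides of (4) and (5) is
$$\frac{s(1-c)+(1-s)c}{c(1-s)^2+(1-c)s^2}=1+\frac{s(1-s)}{c(1-s)^2+(1-c)s^2}.$$
Let $s$ decrease to $\sqrt c/(\sqrt c+\sqrt{1-c})$, which is at least $c$ because $c\le1/2$. The ratio tends to the stated value.

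**Zero–one loss.** Let $\hat y$ be the label selected by $h^*(X)$. Then
$$\mathbf 1[\hat y\ne Y]=\tfrac12\sum_y\big|\mathbf 1[\hat y=y]-\mathbf 1[Y=y]\big|.$$
Applying the table bound with $c=1/2$ to each summand gives $R_Q(h^*)\le2R_0(h^*)\le2V$. The lower bound is the case $c=1/2$ above. Increasing $r$ by an arbitrarily small amount removes any dependence on tie-breaking. ∎

### E Proof of Proposition 4

**Lower bound.** Take $r=1-s$ and $p=s$. The right side of (4) is at least $sL(s^2,1)$, and that of (5) is at most $2\Phi(s)$. Exchanging the labels gives the other ratio in $\Lambda$.

**Upper bound.** Suppose $\Lambda<\infty$ and fix $Q\in\mathcal Q$. Write $\bar g=\bar g_1$ and $\psi(z)=\Phi(z)/z$ for $z>0$, with $\psi(0)=0$. We use the standard fact that, for a binary proper loss, $L(\cdot,1)$ is nonincreasing and $L(\cdot,0)$ is nondecreasing (Schervish, 1989).

We first bound the contribution $\eta L(h^*,1)$ of positive labels. Outside the event $E_1=\{\eta>2h^*\}$, it is at most $2h^*L(h^*,1)$.

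On $E_1$, (6) gives $0<\bar g<1/2$. Thus $\mu=\min\{\eta,\bar g\}$ lies in $(0,1/2)$ and satisfies $h^*\ge\mu^2$. By the definition of $\Lambda$,
$$L(h^*,1)\le L(\mu^2,1)\le\Lambda\psi(\mu)\le\Lambda\big(\psi(\eta)+\psi(\bar g)\big). \tag{7}$$

Since $\Phi$ is concave and nonnegative, $\Phi(z)\ge\Phi(\bar g)\min\{z/\bar g,\ (1-z)/(1-\bar g)\}$. For $z\in(0,1]$, it follows that
$$\psi(z)\ge\psi(\bar g)\min\Big\{1,\ \frac{\bar g/z-\bar g}{1-\bar g}\Big\}\ge\psi(\bar g)\Big(1-\frac{z}{4\bar g(1-\bar g)}\Big).$$
The second step uses $\bar g/z+z/(4\bar g)\ge1$. Substitute $z=g(W)$ and condition on $X$ and $Y=1$. As $\bar g<1/2$, we obtain
$$\mathbb E_Q[\psi(g(W))\mid X,Y=1]\ge\psi(\bar g)\Big(1-\frac1{4(1-\bar g)}\Big)\ge\frac{\psi(\bar g)}2.$$

Combining this with (7) and the bound outside $E_1$ gives
$$\eta L(h^*,1)\le2h^*L(h^*,1)+\Lambda\mathbf 1_{E_1}\Phi(\eta)+2\Lambda\,\mathbb E_Q[Y\psi(g(W))\mid X].$$
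Also, $\mathbb E_Q[Y\psi(g(W))]=\mathbb E[g\,\psi(g)]\le\mathbb E\,\Phi(g)$.

The same argument bounds $(1-\eta)L(h^*,0)$, using the event $E_0=\{1-\eta>2(1-h^*)\}$. This event is disjoint from $E_1$. Adding the two bounds and applying (1) yields
$$R_Q(h^*)\le2\,\mathbb E\,\Phi(h^*)+\Lambda\,\mathbb E\,\Phi(\eta)+4\Lambda\,\mathbb E\,\Phi(g)\le(2+5\Lambda)V.\qquad∎$$

### F Proof of Proposition 5

Identify $Q$ with $u(x,w)=Q(Y=1\mid x,w)$. Then $\mathcal Q$ corresponds to
$$\mathcal U=\{u:\ 0\le u\le1,\ \mathbb E[u\mid W]=g(W)\},$$
and $\eta_Q=\mathbb E[u\mid X]$.

**The worst law for a given forecast.** Fix $h$. Let $t(w)\in[0,1]$ be a measurable $g(w)$-quantile of $h(X)$ given $W=w$, so that
$$\Pr(h<t\mid W)\le g\le\Pr(h\le t\mid W).$$
Call $v\in\mathcal U$ *opposed to $h$* if, almost surely, $v=1$ on $\{h<t\}$ and $v=0$ on $\{h>t\}$. Such a $v$ exists, because the remaining conditional mass can be spread over $\{h=t\}$.

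Let $v$ be opposed to $h$, let $u\in\mathcal U$, and let $\phi$ be bounded and nonincreasing. Since $\mathbb E[v-u\mid W]=0$,
$$\mathbb E[(v-u)\phi(h)]=\mathbb E\big[(v-u)(\phi(h)-\phi(t))\big]\ge0, \tag{8}$$
where the last integrand is nonnegative pointwise. This has two consequences.

First, take $\phi(z)=-z$. Then $v$ minimizes $\mathbb E[uh]$ over $\mathcal U$. Any other minimizer equals $v$ on $\{h\ne t\}$, so it is also opposed to $h$.

Second, let $L$ be proper. Apply (8) to $\min\{L(\cdot,1),k\}$ and to $-\min\{L(\cdot,0),k\}$, add the results, and let $k\to\infty$. Monotone convergence gives $R_u(h)\le R_v(h)$. Thus $\overline R(h)=R_v(h)$ for every proper loss.

**The saddle point.** The set $\mathcal U$ is closed, bounded and convex in $L^2$, and hence weakly compact. The continuous convex functional $u\mapsto\|\mathbb E[u\mid X]\|^2$ therefore has a minimizer $u^\dagger$. With $h^\dagger=\mathbb E[u^\dagger\mid X]$, the first-order condition reads
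$$\mathbb E[(u-u^\dagger)h^\dagger]\ge0\qquad\text{for all }u\in\mathcal U. \tag{9}$$
By the first consequence, $u^\dagger$ is opposed to $h^\dagger$. By the second consequence and (1),
$$V\le\overline R(h^\dagger)=R_{Q^\dagger}(h^\dagger)=\mathbb E\,\Phi(h^\dagger)\le V.$$

**The risk under sufficiency.** In $L^2(Q^\dagger)$, put $\xi=Y-g$, $a=h^*-g$ and $e=h^\dagger-h^*=\mathbb E_{Q^\dagger}[\xi\mid X]$. Then $\langle a,e\rangle=0$ and $\langle\xi,e\rangle=\|e\|^2$.

Taking $u=g$ in (9) and using $\langle\xi,g\rangle=0$ gives $\langle\xi,a+e\rangle\le0$. Hence $\langle\xi,a\rangle\le-\|e\|^2$, and
$$0\le\|\xi+a-e\|^2\le\|\xi\|^2+\|a\|^2-3\|e\|^2=R_0(h^*)-3\|e\|^2.$$
Finally, $R_0(h^\dagger)=R_0(h^*)+\|e\|^2\le\frac43R_0(h^*)$. ∎

### G Proof of Proposition 6

Let $J(h,t)$ be the expectation of $\hat J(h,t)$. By Assumption 1,
$$J(h,t)=\mathbb E\big[h^2+2(t-h)_++g(1-2t)\big].$$
For every $u\in\mathcal U$,
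$$R_u(h)=\mathbb E\big[h^2+2u(t-h)+g(1-2t)\big]\le J(h,t).$$
Equality holds when $t$ is a conditional $g$-quantile of $h$ and $u$ is opposed to $h$. Thus $\overline R(h)=\min_tJ(h,t)$.

We use three standard facts, under the usual measurability conventions (Mohri et al., 2018; van der Vaart and Wellner, 1996).

1. A $[0,1]$-valued class of pseudo-dimension at most $d$ has Rademacher complexity $O(\sqrt{d/n})$ on $n$ points.
2. Composing the values with $K$-Lipschitz maps multiplies this complexity by at most $K$.
3. For a class bounded by $B$ with complexity $\mathfrak R$, all empirical means are within $2\mathfrak R+O(B\sqrt{\log(2/\delta)/n})$ of their expectations, with probability at least $1-\delta$.

The target summand of $\hat J$ is a 2-Lipschitz function of $h$ plus a 2-Lipschitz function of $t-h$, and it is bounded by 3. The source summand is $2C$-Lipschitz in $t$ and bounded by $C$. Hence $\sup|\hat J-J|\le\varepsilon$ with probability at least $1-\delta$, which proves the first claim.

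On this event, let $t^\dagger\in\mathcal G$ be the quantile function for $h^\dagger$. Then $\hat J(\hat h,\hat t)\le\hat J(h^\dagger,t^\dagger)\le V+\varepsilon$. It follows that
$$V+\mathbb E[(\hat h-h^\dagger)^2]=R_{Q^\dagger}(\hat h)\le\overline R(\hat h)\le V+2\varepsilon.\qquad∎$$

### H Proof of Proposition 7

Let $N=M^2$, $\mathcal X=\{1,\dots,N\}$ and $\mathcal W=\mathcal Y=\{1,2,3\}$. We use unnormalized masses, which multiplies all risks by the same constant.

The points $(i,1)$, $(i,2)$ and $(i,3)$ of $\mathcal X\times\mathcal W$ have masses $1$, $M^i$ and $M^{-i}$. If $W\in\{2,3\}$, then $Y=W$. If $W=1$, then $Y=1$ with probability $1/N$ and $Y=2$ otherwise.

Under every $Q\in\mathcal Q$, input $i$ carries mass between $M^i$ and $2M^i$ of label 2, and mass $M^{-i}$ of label 3. Label 1 has total mass 1. For each input, some $Q$ places all of this mass there.

We describe an action by its vector of costs for the three labels:
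$$a=(M,0,0),\qquad b_j=(0,M^{-j},M^j),\qquad b_j^-=(0,M^{1-j},0),\qquad b_j^+=(0,0,M^{1+j}).$$
For $j=1,\dots,N$, loss $j$ charges the cost of a best response among $\{a,b_j,b_j^-,b_j^+\}$. The last loss charges the cost of a best response among $\{2a,b_1,\dots,b_N\}$. Ties are broken arbitrarily. Under $Q_0$, every label has positive probability at every input, so $V>0$ for each loss.

**Loss $j$.** Consider the forecast proportional to $(1,M^i,M^{-i})$ at input $i$. It selects $b_j^-$ for $i<j$, $b_j$ for $i=j$, and $b_j^+$ for $i>j$. Hence
$$V\le\sum_{i<j}2M^{1+i-j}+3+\sum_{i>j}M^{1+j-i}\le3+3+\tfrac32<8.$$
At input $j$, every action other than $b_j$ costs at least $M$ under some $Q$. A forecast $h$ that does not select $b_j$ at input $j$ therefore has $\overline R(h)\ge\frac M8V$.

**The last loss.** It remains to consider a forecast $h$ that selects $b_j$ at input $j$ under loss $j$, for every $j$. Then
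$$\langle h(j),b_j\rangle\le\langle h(j),a\rangle=Mh_1(j).$$
This forces $h_1(j)>0$, since otherwise the left side is positive and the right side is zero. Thus $2a$ is strictly worse than $b_j$ under $h(j)$.

Under the last loss, $h$ therefore selects some $b_k$ at each input $j$, at a cost of at least $M^{j-k}+M^{k-j}\ge2$. So $\overline R(h)\ge2M^2$. The constant forecast $(0,\frac12,\frac12)$ selects $2a$ everywhere and has risk $2M$. Hence $\overline R(h)\ge MV$. ∎
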